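# How Many DPPs Make a k-DPP?

Claude

*Autonomous unpublished manuscript*

## Abstract

A k-DPP is a determinantal point process (DPP) conditioned to have size $k$. It is more expressive than a DPP of fixed size, and the standard sampler writes it as a mixture of up to $\binom Nk$ such DPPs. We ask how many components are really needed, and we answer the question for every kernel. Scale the kernel so that the unconditioned DPP has mean size $k$, and let $v$ be the variance of its size. For each fixed $\varepsilon\in(0,1)$, the smallest mixture of DPPs within total variation distance $\varepsilon$ of the k-DPP has $v^{1+o(1)}$ components as $v\to\infty$, and a bounded number when $v$ is bounded. The estimate is uniform in $N$, $k$ and the eigenvectors. In particular, the size variance that conditioning removes can be recovered, up to a factor $v^{o(1)}$, from the distribution of the $k$-sets alone.

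## 1. Introduction

Kulesza & Taskar (2011) introduced k-DPPs in order to model the content of a random set separately from its size. Among ordinary DPPs, only the *elementary* ones, whose marginal kernel is a projection, have a fixed size. The authors compare the two classes in two ways. One elementary DPP is not enough, because in general it cannot represent the uniform distribution on $k$-sets. A mixture of $\binom Nk$ of them is enough, with one component for each choice of $k$ eigenvectors.

These observations leave an exponential gap, and they do not say which kernels benefit from conditioning. We measure the benefit by the number of DPPs that a mixture needs in order to imitate a given k-DPP. We show that one spectral statistic, the variance $v$ of the size before conditioning, determines this number up to a factor $\exp(O(\sqrt{\log v}))$.

To our knowledge the question has not been studied. The closest work is that of Barthelmé et al. (2019). They prove that inclusion probabilities of fixed order agree asymptotically for a k-DPP and its matched DPP, when $k$ is proportional to $N$ and the size variance diverges. For the full distribution we find the reverse: a k-DPP is asymptotically singular to *every* DPP exactly when $v\to\infty$. Anzai & Hino (2026) study approximation by a single DPP in Kullback–Leibler divergence, and Hino & Yano (2026) study exact identifiability of k-DPP kernels. The only earlier lower bound we can extract from the literature concerns the uniform distribution with $N\ge k^2$. There the bound of Chakerian & Filliman (1986) on projections of cubes implies that $\Omega(\sqrt k)$ elementary components are needed. Our theorem gives $k^{1+o(1)}$ in that case.

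Several tools are borrowed. The upper bound uses the $\chi^2$ factorization of Gaussian determinants (Goodman, 1963) and random selection of components, as in soft covering (Wyner, 1975). The lower bound reveals a sample gradually, as in the localization schemes of Chen & Eldan (2022). It compares two processes through their marginals, in the spirit of entropic independence (Anari et al., 2022).

Section 2 gives background and states the results. Section 3 constructs small mixtures, and Section 4 rules out smaller ones. Section 5 combines the bounds and applies them to mixtures of k-DPPs.

## 2. Determinantal point processes

All kernels are real and symmetric. The letters $C,c$ denote positive absolute constants that may change from line to line, and $C_\varepsilon$ depends only on $\varepsilon$.

A DPP on $\{1,\dots,N\}$ with marginal kernel $0\preceq K\preceq I$ satisfies $\Pr(A\subseteq Y)=\det K_A$. For $L\succeq0$, the L-ensemble $\mathcal P_L(Y)\propto\det L_Y$ is the DPP with $K=L(I+L)^{-1}$. For $1\le k\le\operatorname{rank}L$, the k-DPP $\mathcal P_L^k$ is $\mathcal P_L$ conditioned on $|Y|=k$. It is unchanged when $L$ is multiplied by a positive scalar. If $X$ is an $N\times k$ matrix of rank $k$, the elementary DPP whose kernel projects onto its column space has probabilities proportional to $\det(X_Y)^2$, where $X_Y$ consists of the rows in $Y$.

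The size of a DPP is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K$ (Hough et al., 2006). If such a sum $S$ has variance $U$, then

$$\max_m\Pr(S=m)\le C/\sqrt U,\tag{1}$$

by Fourier inversion and $|\mathbb Ee^{itS}|\le e^{-U(1-\cos t)}$. If its mean is an integer $k$, then $k$ is a mode (Darroch, 1964), so Chebyshev's inequality gives

$$\Pr(S=k)\ge c/\sqrt{1+U}.\tag{2}$$

### 2.1. Conditioning

For a marginal kernel $K$, put

$$p_a=K_{aa},\qquad x_a=K^{1/2}e_a/\sqrt{p_a},\qquad c_{ab}=x_a^\top x_b,\qquad r_a=x_a^\top Kx_a\in[0,1].$$

The $x_a$ are unit vectors, except that we set $x_a=0$ when $p_a=0$. We have $K=\sum_ap_ax_ax_a^\top$, and so

$$r_i=\sum_ap_ac_{ai}^2,\qquad \sum_ip_ir_i=\operatorname{tr}K^2,\qquad \operatorname{Var}|Y|=\operatorname{tr}K-\operatorname{tr}K^2=\sum_ip_i(1-r_i).\tag{3}$$

Two standard operations preserve both the class of L-ensembles and the class of elementary DPPs.

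*Removal.* Given $i\in Y$, the set $Y\setminus\{i\}$ has kernel $K^i=K-K^{1/2}x_ix_i^\top K^{1/2}$. Since $r_i^2\le x_i^\top K^2x_i\le r_i$,

$$\begin{gathered}K^i_{ab}=\sqrt{p_ap_b}\,(c_{ab}-c_{ai}c_{bi}),\qquad \operatorname{tr}K^i-\operatorname{tr}K=-r_i,\\ \operatorname{tr}(K^i)^2-\operatorname{tr}K^2=r_i^2-2x_i^\top K^2x_i\in[r_i^2-2r_i,\,-r_i^2].\end{gathered}\tag{4}$$

*Reweighting.* We may multiply the probability of each $Y$ by $\prod_{a\in Y}w_a$, with $w_a>0$, and renormalize. When every $w_a$ equals $e^{-t}$, the kernel evolves by $\dot K=-(K-K^2)$, so that $\dot p_a=-p_a(1-r_a)$.

### 2.2. Size vs. number of components

**Definition 1.** If $\operatorname{rank}L>k$, scale $L$ so that its eigenvalues satisfy $\sum_n\lambda_n/(1+\lambda_n)=k$. The **size variance** is

$$v(L,k)=\sum_n\frac{\lambda_n}{(1+\lambda_n)^2}.$$

If $\operatorname{rank}L=k$, set $v(L,k)=0$. Let $M_\varepsilon(L,k)$ be the least number of components in a mixture of elementary DPPs within total variation distance $\varepsilon$ of $\mathcal P^k_L$.

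**Theorem 1.** *For every $\varepsilon\in(0,1)$ and all $N$, $k$ and $L$, with $v=v(L,k)$,*

$$\big|\log M_\varepsilon(L,k)-\log(1+v)\big|\le C_\varepsilon\sqrt{\log(2+v)}.$$

*The same holds if the components may be arbitrary DPPs.*

For example, the uniform distribution has $v=k(N-k)/N$. This is the largest possible value, by concavity. At the other extreme, the spectrum $\lambda_n=2^{-n}$ has bounded $v$, so a bounded number of components suffices for every $k$.

Some error must be allowed. For even $k$, arrange the probabilities of a distribution on $k$-sets in a matrix indexed by pairs of $k/2$-sets, with zeros at intersecting pairs. An elementary DPP gives a matrix of rank at most $4^k$, by Laplace expansion. The uniform distribution gives a multiple of the Kneser adjacency matrix, which is nonsingular. An exact mixture therefore needs at least $4^{-k}\binom N{k/2}$ components, although $v\le k$.

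## 3. Small mixtures suffice

The standard sampler first draws a $k$-set $S$ of eigenvectors with probability proportional to $\prod_{n\in S}\lambda_n$. Put $\pi_n=\Pr(n\in S)$ and $\hat v=\sum_n\pi_n(1-\pi_n)$.

**Lemma 1.** *We have $\hat v\le4v$.*

*Proof.* Both sides vanish if $\operatorname{rank}L=k$. Otherwise $S$ is a family of independent Bernoulli variables, with means $\ell_n=\lambda_n/(1+\lambda_n)$, conditioned on their sum being $k$. Let $m_n$ be the largest atom of the sum with the $n$th variable omitted. Since $k$ is a mode, the conditioning event has probability at least $m_n/2$. Hence $\pi_n\le2\ell_n$ and $1-\pi_n\le2(1-\ell_n)$. ∎

**Theorem 2.** *We have $M_\varepsilon(L,k)\le(1+\hat v)\exp\big(C_\varepsilon\sqrt{\log(2+\hat v)}\big)$.*

We replace eigenvectors by Gaussian sketches. Let $B=L^{1/2}$. For a $k$-set $Y$ with $\det L_Y>0$, let $E_Y$ be the span of the rows of $B$ in $Y$. For $G=[g_1,\dots,g_k]\in\mathbb R^{N\times k}$, write $G_t$ for the first $t$ columns and $\Pi_{Y,t}$ for the projection onto $E_Y\cap\{g_1,\dots,g_t\}^\perp$. For almost every $G$ this projection has rank $j=k-t$, and Gram–Schmidt gives

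$$\det((BG)_Y)^2=\det L_Y\prod_{t=0}^{k-1}g_{t+1}^\top\Pi_{Y,t}\,g_{t+1}.\tag{5}$$

For standard Gaussian $G$, the factors are independent $\chi^2$ variables with $k,k-1,\dots,1$ degrees of freedom.

Give $(G,Y)$ a joint density proportional to (5), relative to Gaussian measure times counting measure. Then $Y\sim\mathcal P_L^k$, and the law of $Y$ given $G$ is elementary. Given $(Y,G_t)$, the next column has density $g^\top\Pi_{Y,t}g/j$ relative to Gaussian measure. Given only $G_t$, its density is $g^\top\bar\Pi_tg/j$, where $\bar\Pi_t=\mathbb E[\Pi_{Y,t}\mid G_t]$.

**Lemma 2.** *For $0\le t<k$, we have $\mathbb E\|\Pi_{Y,t}-\bar\Pi_t\|_F^2\le\hat v$.*

*Proof.* The left side equals $\mathbb E\operatorname{tr}(\bar\Pi_t-\bar\Pi_t^2)$. Write $\operatorname{proj}(X)$ for the projection onto the column space of $X$, and consider the martingale $\bar K_t=\mathbb E[\operatorname{proj}(BG)\mid G_t]$.

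Fix $G_t$, and take a singular value decomposition

$$B'=(I-\operatorname{proj}(BG_t))B=\sum_n\sqrt{\mu_n}\,y_nz_n^\top,\qquad\mu_n>0.$$

The matrix $H$ of remaining columns has density proportional to

$$\det(H^\top B'^\top B'H)=\sum_{|S|=j}\Big(\prod_{n\in S}\mu_n\Big)\det(H_S)^2,$$

where $H_S$ has rows $z_n^\top H$, $n\in S$. Let $\pi_n^{(t)}$ be the inclusion probabilities of a $j$-set drawn with weights $\prod_{n\in S}\mu_n$. Integrating out all but the first column of $H$ shows that $\bar\Pi_t=\sum_n\pi_n^{(t)}z_nz_n^\top$.

Next, $\operatorname{proj}(BG)=\operatorname{proj}(BG_t)+\operatorname{proj}(B'H)$. In the basis $(y_n)$, the $n$th diagonal entry of $\operatorname{proj}(B'H)$ is the fraction of the displayed sum contributed by the sets $S\ni n$. Its mean is therefore $\pi_n^{(t)}$. The off-diagonal entries have mean zero, because the density is invariant under changing the sign of one row $z_n^\top H$. Thus

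$$\bar K_t=\operatorname{proj}(BG_t)+\sum_n\pi_n^{(t)}y_ny_n^\top,$$

and the two terms have orthogonal ranges. It follows that $\operatorname{tr}(\bar\Pi_t-\bar\Pi_t^2)=\operatorname{tr}(\bar K_t-\bar K_t^2)$. This is a concave function of a martingale, and at $t=0$ it equals $\hat v$. ∎

*Proof of Theorem 2.* We first show that most columns can be fixed. For standard Gaussian $g$ and symmetric traceless $A$, we have $\mathbb E(g^\top Ag)^4\le60\|A\|_F^4$. Since $\bar\Pi_t$ is an average of rank-$j$ projections, convexity gives $\mathbb E(g^\top\bar\Pi_tg)^{-2}\le1/((j-2)(j-4))$ for $j\ge5$. We bound relative entropy by $\chi^2$ divergence, then apply Cauchy–Schwarz and Lemma 2. The conditional mutual information satisfies

$$I(Y;g_{t+1}\mid G_t)\le\mathbb E\,\frac{\big(g^\top(\Pi_{Y,t}-\bar\Pi_t)g\big)^2}{j\,g^\top\bar\Pi_tg}\le\frac{C\hat v}{j^2}.$$

Hence $I(Y;G_{k-n})\le C\hat v/n$ for $4\le n\le k$. Take $n=\min(k,\lceil C(1+\hat v)/\varepsilon^2\rceil)$. By Pinsker's inequality, we can fix a value of $G_{k-n}$ for which the conditional law $Q'$ of $Y$ is within $\varepsilon/2$ of $\mathcal P_L^k$. If $n=k$, nothing is fixed and $Q'=\mathcal P^k_L$.

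Now complete this matrix in $M$ independent ways with standard Gaussian columns, obtaining $G^{(1)},\dots,G^{(M)}$. The distribution proportional to $\sum_m\det((BG^{(m)})_Y)^2$ is a mixture of $M$ elementary DPPs. By (5) it is proportional to $Q'(Y)\bar D_Y$, where each $\bar D_Y$ is an average of $M$ independent copies of $D=\prod_{j\le n}(\chi_j^2/j)$. Its total variation distance from $Q'$ is at most $\sum_YQ'(Y)|\bar D_Y-1|$.

For $0<\sigma\le1$, Stirling's formula gives $\mathbb E(\chi_j^2/j)^{1+\sigma}\le\exp(\sigma(1+\sigma)/j+C/j^2)$. So $\mathbb ED^{1+\sigma}\le Cn^{\sigma+\sigma^2}$. Independent centered variables satisfy $\mathbb E|\sum X_m|^{1+\sigma}\le2\sum\mathbb E|X_m|^{1+\sigma}$ (von Bahr & Esseen, 1965). With $\sigma=(\log3n)^{-1/2}$ we obtain

$$\big(\mathbb E|\bar D_Y-1|\big)^{1+\sigma}\le C(n/M)^\sigma.$$

The expected distance from $Q'$ is thus at most $\varepsilon/2$ once $M\ge n(C/\varepsilon^2)^{\sqrt{\log3n}}$. ∎

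## 4. Smaller mixtures fail

Write $\operatorname{ov}(P,Q)=\sum_Y\min(P(Y),Q(Y))$. For probability distributions, this overlap is one minus the total variation distance.

**Theorem 3.** *Let $v=v(L,k)\ge2$. For any elementary DPPs $P_1,\dots,P_M$ and weights $\alpha_m\ge0$ with $\sum_m\alpha_m\le1$,*

$$\operatorname{ov}\Big(\mathcal P_L^k,\sum_m\alpha_mP_m\Big)\le C\,(M/v)^{1/\sqrt{\log v}}+\frac C{(\log v)^2}.$$

We compare each component with the *unconditioned* process $\mathcal P_L$. We first observe part of the sample, so that about $v^{1-o(1)}$ items remain and their repulsion under $\mathcal P_L$ is weak. An elementary DPP stays elementary under these observations, so its repulsion stays strong. We then reveal the remaining items and show that evidence against it accumulates at rate about $3/2$ or more per unit of logarithmic size. Conditioning on the size accounts for only $\frac12\log v$ of the resulting $\frac32\log v$.

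Throughout this section, $R$ is a parameter larger than a suitable absolute constant.

### 4.1. Weakening the repulsion

Let $Y$ be drawn from an L-ensemble $Q$. Algorithm 1 maintains the set $Z$ of items of $Y$ that have not been announced. Each observation changes the posterior law of $Z$ by a removal or a reweighting. Let $K$ be the current posterior kernel, with mean size $T=\operatorname{tr}K$ and size variance $U=T-\operatorname{tr}K^2$.

> **Algorithm 1** Probing
>
> **Input:** L-ensemble $Q$, hidden sample $Y$, threshold $J$
>
> Set $Z\leftarrow Y$. While $U>J$:
> 1. Choose the first item $a$ with $p_a\ge1/N$ and $1-r_a\le U/(T-1)$.
> 2. If $a\in Z$, then with probability $1/J$ announce $a$ and remove it from $Z$.
> 3. Update $K$ according to whether an announcement was made.
>
> **Output:** the record $\omega$ of probes and announcements

The item in step 1 exists by (3), because the items with $p_a<1/N$ have total mass less than one.

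**Lemma 3.** *Suppose $Q$ has size variance $v$, with $10\le J<v$ and $J(J-1)\ge6v$. Then Algorithm 1 stops almost surely. At that time*

$$J-1\le U\le J,\qquad\mathbb E\big[\operatorname{tr}K^2/T\big]\le2J/v.$$

*Proof.* A probe succeeds with conditional probability $\rho=p_a/J\ge1/(NJ)$. There are at most $N$ successes, so the algorithm stops.

Consider one probe. Put $f=1-r_a$, and let $T'$ and $U'=U+\Delta$ be the new values. By (4), the posterior mean of $|Y|$ rises by $f$ on success. It therefore falls by $\rho f/(1-\rho)$ on failure. The law of total variance gives $\mathbb E\Delta=-\ell$, where $\ell=\rho f^2/(1-\rho)$.

On success, (4) gives $|\Delta|\le f$. On failure it follows that $|\Delta|\le(\rho f+\ell)/(1-\rho)\le3\rho f$. Thus $|\Delta|\le1$ and $\mathbb E\Delta^2\le2\ell$, and

$$\mathbb E\frac1{U'}=\frac1U+\frac\ell{U^2}+\mathbb E\frac{\Delta^2}{U^2U'}\le\frac1U+\Big(1+\frac3J\Big)\frac\ell{U^2}.$$

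Also $\mathbb ET'=T-\rho$. Jensen's inequality, the choice of $a$, and $T\ge U>J$ give

$$\mathbb E\frac1{T'}\ge\frac1T+\frac\rho{T^2}\ge\frac1T+\Big(1-\frac3J\Big)\frac\ell{U^2}.$$

So $(1-6/J)/U-1/T$ is a bounded supermartingale. At the stopping time,

$$\mathbb E\Big[\frac1U-\frac1T\Big]\le\frac1v+\frac6{J(J-1)}\le\frac2v.$$

Finally, $\operatorname{tr}K^2/T=U(1/U-1/T)$ and $U\le J$. ∎

### 4.2. A fourth moment of elementary DPPs

For a projection $K$ of rank $j$, set $\theta=R/j$. For $y\ge0$ let $\psi(y)=\max_{\tau\le\theta}(2\tau y-\tau^2)$. This equals $y^2$ for $y\le\theta$ and $2\theta y-\theta^2$ otherwise. Define

$$\kappa(K)=\sum_{a,b}p_ap_b\,\psi(c_{ab}^2)=\max_{\tau_{ab}\le\theta}\sum_{a,b}\big(2\tau_{ab}K_{ab}^2-\tau_{ab}^2K_{aa}K_{bb}\big).\tag{6}$$

Without truncation, the inequality of Sidelnikov (1974) gives $\sum p_ap_bc_{ab}^4\ge3j/(j+2)$. That bound can be met by a few large terms, such as those with $a=b$, which we cannot use. We show that sampling drives even the truncated moment up to the Gaussian value 3.

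**Lemma 4.** *Let $K_n$ be any projection of rank $n$. Form $K_{j-1}=(K_j)^i$ by choosing $i$ with probability $(K_j)_{ii}/j$. With probability at least $1-2e^{-cR^3}$,*

$$\kappa(K_j)\ge3-C/\sqrt R\qquad\text{for all }R^{10}\le j\le n/R.$$

*Proof.* Fix a projection $K$ of rank $j\ge R^{10}$. Call a pair $(a,b)$ *small* if $c_{ab}^2\le\theta/2$.

*One step.* Write $x=c_{ab}$, $y=c_{ai}$, $z=c_{bi}$, $w=yz$, $D=(1-y^2)(1-z^2)$ and $\tau=\min(x^2,\theta)$. By (4) and (6), any choices $\tau'\le\theta$ give

$$\kappa(K^i)\ge\sum_{a,b}p_ap_b\big[2\tau'(x-w)^2-\tau'^2D\big].$$

With $\tau'=\tau$, the bracket equals

$$\psi(x^2)-4\tau xw+\tau^2(y^2+z^2)+(2\tau-\tau^2)w^2.$$

The last term is nonnegative. If all three pairs are small, it equals $2x^2w^2-O(\theta^4)$. In that case we instead take $\tau'=x^2+d$ with $d=-2xw$, which is at most $\theta$. The bracket then increases by

$$2d\big[(x-w)^2-x^2D\big]-d^2D\ge d^2+2d\big[w^2+x^2(1-D)\big]\ge4x^2w^2-C\theta^{7/2}.$$

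Since $j^2\theta^{7/2}\le R^{-3/2}/j$, we obtain

$$\kappa(K^i)-\kappa(K)\ge X_i-CR^{-3/2}/j,\tag{7}$$

$$X_i=\sum_{a,b}p_ap_b\big[-4\tau xw+\tau^2(y^2+z^2)+6x^2y^2z^2\,\mathbf 1_{\text{all three small}}\big].$$

*The mean.* Let $W_{ab}=\sqrt{p_ap_b}\,c_{ab}^2$. Split $W=W_0+W_1$, where $W_0$ keeps the small pairs. Averaging over $i$ gives $\mathbb Ew=x/j$ and $\mathbb Ey^2=\mathbb Ez^2=1/j$, so

$$\mathbb EX_i=\big(6\operatorname{tr}W_0^3-2\kappa(K)\big)/j.\tag{8}$$

Put $\eta=\sqrt{6/R}$. We claim that

$$\kappa(K)\le3\quad\Longrightarrow\quad\operatorname{tr}W_0^3\ge1-12\eta.\tag{9}$$

By the Schur product theorem, $W\succeq0$. The unit vector $u_a=\sqrt{p_a/j}$ satisfies $Wu=u$. Since $\psi(y)\ge\theta y/2$ for $y>\theta/2$, we have $u^\top W_1u\le2\kappa/R\le\eta^2$.

Let $S=\{a:u_a>0,\ (W_1u)_a\le\eta u_a\}$. Markov's inequality gives $\sum_{a\notin S}u_a^2\le\eta$. The Schur test gives $\|(W_1)_S\|\le\eta$, so $(W_0)_S\succeq-\eta I$. The top eigenvalue of $(W_0)_S$ is at least

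$$u_S^\top(W_0)_Su_S\ge1-2\eta-\eta^2\ge1-3\eta.$$

Finally, $\|W_0\|_F^2\le\kappa\le3$, and $W_0$ has nonnegative entries. Hence $\operatorname{tr}W_0^3\ge\operatorname{tr}\big((W_0)_S^3\big)\ge(1-3\eta)^3-3\eta$, which proves (9).

*Fluctuations.* The first of the three terms of $X_i$ is $-4x_i^\top Ax_i$, where $A_{ab}=\tau_{ab}K_{ab}$. We have $\|A\|_F\le\theta\sqrt j$ and

$$\mathbb E(x_i^\top Ax_i)^2\le\mathbb E\|Ax_i\|^2\le\|A\|_F^2/j\le\theta^2.$$

The other two terms sum to a value in $[0,2\theta^2j+3\theta]$. Thus $|X_i|\le CR^{-4}$ and $\mathbb EX_i^2\le CR^4/j^2$.

Let $\zeta_j=X_i-\mathbb EX_i$ at the step leaving rank $j$. Over $j\ge R^{10}$, these martingale differences are bounded by $b=CR^{-4}$ and have total conditional variance at most $V=CR^{-6}$. Freedman's (1975) inequality bounds the probability that some partial sum exceeds $t$ in absolute value by $2\exp(-t^2/(2V+2bt))$. So with probability at least $1-2e^{-cR^3}$, every sum of consecutive $\zeta_j$ has absolute value at most $2/R$. Assume this holds.

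*Conclusion.* Put $d_l=3-\kappa(K_l)$. By (7) we always have $d_{l-1}\le d_l+1/R$. When $d_l>0$, (7)–(9) give

$$d_{l-1}-37\eta\le(1-2/l)(d_l-37\eta)-\zeta_l.$$

Suppose $R^{10}\le j\le n/R$ and $d_j>0$. Let $m\le n$ be maximal with $d_j,\dots,d_m>0$, and iterate the last inequality from $m$ down to $j$. The coefficients of the $\zeta_l$ are monotone and lie in $[0,1]$, so by Abel summation these terms contribute at most $2/R$. If $m<n$, then $d_m\le1/R$. If $m=n$, then $d_m\le3$ and its coefficient is at most $(j/n)^2\le R^{-2}$. In both cases $d_j\le37\eta+3/R$. ∎

### 4.3. Accumulating evidence

The next inequality controls how a difference between marginals changes when an item is revealed.

**Lemma 5.** *Let $K$ be any marginal kernel, and let $q_a\ge0$ vanish wherever $p_a$ does. Put $b_i=\sum_a(p_a-q_a)c_{ai}^2$. Then*

$$\sum_iq_i(e^{b_i}-1)\le\sum_a(p_a-q_a)r_a.$$

*Proof.* Let $A=\sum_aq_ax_ax_a^\top$ and $D=K-A$. Then $b_i=x_i^\top Dx_i$, and the right side is $\operatorname{tr}KD$. By Jensen's inequality the left side is at most $\operatorname{tr}A(e^D-I)$. Since $A\preceq I-D$ and $e^D-I-D\succeq0$, this is at most

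$$\operatorname{tr}\big[(K-D)D\big]+\operatorname{tr}\big[(I-D)(e^D-I-D)\big]=\operatorname{tr}KD+\operatorname{tr}\big[(I-D)e^D-I\big].$$

The last term is nonpositive because $(1-x)e^x\le1$. ∎

Fix $0<\sigma\le1/2$ and $s=1-\sigma$. We use the inequality of Cartwright & Field (1978): for $x,y\ge0$, not both zero,

$$sx+\sigma y-x^sy^\sigma\ge\frac{s\sigma}2\,\frac{(x-y)^2}{\max(x,y)}.\tag{10}$$

Give each item of a random set $Z$ an independent exponential clock of rate one, and announce the item when its clock rings.

**Lemma 6.** *Let $R^{12}\le n\le e^{\sqrt R}$. Let $Q$ be an L-ensemble whose marginal kernel $K'$ satisfies $\operatorname{tr}K'^2\le n/R^3$. There is an event $\mathcal G$, determined by $Z$ and the clocks, such that $Q(\mathcal G^c)\le e^{1-R}$ and, for every elementary DPP $P$ of rank $n$,*

$$\mathbb E_Q\big[\mathbf 1_{\mathcal G}\,(P(Z)/Q(Z))^s\big]\le C\,(R^{11}/n)^{3s\sigma/2}.$$

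*Proof.* Let $K_t$ and $K'_t$ be the posterior kernels of the unannounced set at time $t$, under $P$ and $Q$ respectively. Primes mark quantities derived from $K_t'$. Under $Q$, item $i$ is announced at rate $p_i'$. An announcement applies a removal to both kernels, and between announcements they evolve by reweighting. Write $\mathcal L$ for the generator under $Q$, and $\Delta_i$ for the change caused by announcing $i$. There are at most $N$ jumps, all with bounded rates, so Dynkin's formula applies on bounded time intervals.

*Step 1: the event $\mathcal G$.* Let $V_t=\operatorname{tr}K_t'^2$. Between jumps, $\dot V=-2V+2\operatorname{tr}K'^3$. By (3) and (4),

$$\mathcal LV=-2V+\sum_ip_i'r_i'^2\le-V,\qquad\Delta_iV\le0,\qquad\sum_ip_i'(\Delta_iV)^2\le4V.$$

For constant $\gamma>0$ it follows that $\mathcal Le^{\gamma V}\le(2\gamma^2-\gamma)Ve^{\gamma V}$. The function $\gamma_t=(2+ne^{-t}/R^3)^{-1}$ solves $\dot\gamma=\gamma-2\gamma^2$. So $e^{\gamma_tV_t}$ is a supermartingale, with initial value at most $e$. By the maximal inequality, the event

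$$\mathcal G=\{V_t\le2R+ne^{-t}/R^2\text{ for all }t\}$$

has probability at least $1-e^{1-R}$. It does not depend on $P$.

*Step 2: a second supermartingale.* If $A$ is the set announced by time $t$, the likelihood ratio of the observations is

$$\Lambda_t=\frac{\sum_{Z\supseteq A}P(Z)e^{-t|Z\setminus A|}}{\sum_{Z\supseteq A}Q(Z)e^{-t|Z\setminus A|}}.$$

Between jumps its logarithmic derivative is $\operatorname{tr}K'_t-\operatorname{tr}K_t$. Announcing $i$ multiplies it by $p_i/p_i'$. Define

$$q_a=p_a^s\,p_a'^{\,\sigma},\qquad h=\sum_a(sp_a+\sigma p_a'-q_a)\ge0,\qquad S_t=\Lambda_t^s\,e^{-(1-1/R)h}.$$

Once $\Lambda_t=0$ we set $S_t=0$. Before that time, Bernoulli's inequality gives

$$\begin{aligned}\frac{\mathcal LS}S&=-h-\big(1-\tfrac1R\big)\dot h+\sum_iq_i\big(e^{-(1-1/R)\Delta_ih}-1\big)\\&\le-\frac hR+\big(1-\tfrac1R\big)\Big[-h-\dot h+\sum_iq_i\big(e^{-\Delta_ih}-1\big)\Big].\end{aligned}\tag{11}$$

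Let $b_i$ and $b_i'$ be as in Lemma 5 for the two kernels, and put $\phi_i=sb_i+\sigma b_i'$. The formulas of Section 2.1 give

$$h+\dot h=s\sum_a(p_a-q_a)r_a+\sigma\sum_a(p_a'-q_a)r_a',\qquad-\Delta_ih=\phi_i-F_i,$$

where

$$F_i=\sum_aq_a\Big[s(1-c_{ai}^2)+\sigma(1-c_{ai}'^2)-(1-c_{ai}^2)^s(1-c_{ai}'^2)^\sigma\Big]\ge0.$$

Convexity of the exponential and Lemma 5 imply $\sum_iq_i(e^{\phi_i}-1)\le h+\dot h$. Substituting in (11) yields $\mathcal LS\le-\xi S$, where

$$\xi=\frac hR+\big(1-\tfrac1R\big)\Gamma,\qquad\Gamma=\sum_iq_ie^{\phi_i}(1-e^{-F_i})\ge0.$$

Set $\xi=0$ once $\Lambda_t=0$. Then $S_t\exp(\int_0^t\xi)$ is a nonnegative supermartingale with $S_0\le1$. As $t\to\infty$, we have $\Lambda_t\to P(Z)/Q(Z)$, and $h\to0$ if $P(Z)>0$. Fatou's lemma gives

$$\mathbb E_Q\Big[(P(Z)/Q(Z))^s\exp\int_0^\infty\xi\,dt\Big]\le1.\tag{12}$$

*Step 3: bounding $\Gamma$.* Let $K_t$ have rank $j\ge1$, with $\theta$ and $\psi$ as in (6). Put

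$$\kappa_i=\sum_ap_a\psi(c_{ai}^2)\le2\theta,\qquad\delta_i=\sum_a\big(|p_a-q_a|c_{ai}^2+q_ac_{ai}'^2\big).$$

For $y,y'\ge0$ we have $(y-y')^2\ge\psi(y)-2\theta y'$ and $\psi(y)\le2\theta y$. So (10) gives

$$F_i\ge f_i:=\tfrac{s\sigma}2(\kappa_i-2\theta\delta_i)_+.$$

Since $\phi_i\ge-\delta_i$ and $f_i\le s\sigma\theta$,

$$e^{\phi_i}(1-e^{-F_i})\ge f_ie^{-\delta_i-f_i}\ge\tfrac{s\sigma}2\big(\kappa_i-4\theta\delta_i-2\theta^2\big).$$

The left side is nonnegative, so we may sum it with the weights $m_i=\min(p_i,p_i')\le q_i$. Let $d=\|p-p'\|_1$. Then $\sum m_i\kappa_i\ge\kappa(K_t)-2\theta d$. Because $q_a$ lies between $p_a$ and $p_a'$,

$$\sum_im_i\delta_i\le\|p-q\|_1+\sum_aq_ar_a'\le d+V_t.$$

Therefore

$$\Gamma\ge\tfrac{s\sigma}2\big(\kappa(K_t)-6\theta d-4\theta V_t-2\theta^2j\big).\tag{13}$$

*Step 4: integration.* Let $t_0=\log6R$ and $t_1=\log(n/(6R^{10}))$. Let $\mathcal H$ be the event that $P(Z)>0$ and that, throughout $[t_0,t_1]$,

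$$ne^{-t}/6\le\operatorname{rank}K_t\le6ne^{-t},\qquad\kappa(K_t)\ge3-C/\sqrt R.$$

Under $P$, the rank is nonincreasing and has law $\operatorname{Binomial}(n,e^{-t})$, and the successive kernels form the chain of Lemma 4. That lemma and Chernoff bounds at integer times give $P(\mathcal H^c)\le Ce^{-cR^3}$.

We claim that on $\mathcal G\cap\mathcal H$,

$$\xi\ge\tfrac{s\sigma}2\big(3-C/\sqrt R\big)\qquad\text{for }t_0\le t\le t_1.$$

This is immediate if $h\ge\frac32s\sigma R$. Otherwise (10) and Cauchy–Schwarz give $d^2\le3R(j+d)$, so $d\le C\sqrt{Rj}$. Since $j\ge ne^{-t}/6\ge R^{10}$, each of $\theta d$, $\theta V_t$ and $\theta^2j$ is at most $C/R$. The claim then follows from (13).

Now $t_1-t_0=\log(n/(36R^{11}))\le\sqrt R$. By (12), the event $\mathcal G\cap\mathcal H$ contributes at most $C(R^{11}/n)^{3s\sigma/2}$ to the expectation in the lemma. By Hölder's inequality, $\mathcal H^c$ contributes at most $P(\mathcal H^c)^s$. This is absorbed into the previous bound because $n\le e^{\sqrt R}$. ∎

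### 4.4. Proof of Theorem 3

We may assume that $v$ is large and that every $P_m$ has rank $k$. Scale $L$ as in Definition 1, and write $Q=\mathcal P_L$ and $Q^k=\mathcal P_L^k$. By (2), $\beta=Q(|Y|=k)\ge c/\sqrt v$. Choose

$$R=(\log v)^2,\qquad J=v/R^8,\qquad\sigma=(\log v)^{-1/2}.$$

Run Algorithm 1 with the probing rule determined by $Q$. For a final record $\omega$, let $Q_\omega$ be the posterior law of $Z$, with kernel $K$ and trace $T$. Let $n$ be $k$ minus the number of announcements. Call $\omega$ *good* if

$$\operatorname{tr}K^2\le T/(2R^3)\qquad\text{and}\qquad|n-T|\le T/2.$$

A good record has $J/3\le n\le3J$ and $\operatorname{tr}K^2\le n/R^3$. So Lemma 6 applies to $Q_\omega$ and provides an event $\mathcal G_\omega$. Let $\mathcal G$ be the event that $\omega$ is good and $\mathcal G_\omega$ occurs. Under $Q^k$, it can fail in three ways.

- The first condition on $\omega$ fails with $Q$-probability at most $4R^{-5}$, by Lemma 3 and Markov's inequality. By (1), $Q^k(\omega)/Q(\omega)=Q(|Y|=k\mid\omega)/\beta\le C\sqrt{v/J}=CR^4$. So its $Q^k$-probability of failure is at most $C/R$.
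- Under $Q^k$ we have $n=|Z|$. By Chebyshev's inequality under $Q_\omega$, the second condition fails with $Q^k$-probability at most $C/(J\beta)$.
- The event $\mathcal G_\omega$ fails with $Q^k$-probability at most $e^{1-R}/\beta$.

Hence $Q^k(\mathcal G^c)\le C/R$.

Now apply the same probing rule to a sample from a component $P=P_m$. Whenever $P(\omega)>0$, the posterior $P_\omega$ is elementary of rank $n$, since it arises by removals and reweightings. Also $\sum_\omega P(\omega)\le1$. Lemma 6 and Hölder's inequality give

$$\mathbb E_Q\big[\mathbf 1_{\mathcal G}(P/Q)^s\big]=\sum_{\omega\text{ good}}P(\omega)^sQ(\omega)^\sigma\,\mathbb E_{Q_\omega}\big[\mathbf 1_{\mathcal G_\omega}(P_\omega/Q_\omega)^s\big]\le C(R^{19}/v)^{3s\sigma/2}.$$

Finally, use $\min(1,\sum y_m)\le\sum y_m^s$ and $\sum\alpha_m^s\le M^\sigma$:

$$\begin{aligned}\operatorname{ov}\Big(Q^k,\sum_m\alpha_mP_m\Big)&\le Q^k(\mathcal G^c)+\beta^{-\sigma}\sum_m\alpha_m^s\,\mathbb E_Q\big[\mathbf 1_{\mathcal G}(P_m/Q)^s\big]\\&\le C/R+C\,(M/v)^\sigma\,v^{3\sigma^2/2}R^{29\sigma}.\end{aligned}$$

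Both $v^{3\sigma^2/2}$ and $R^{29\sigma}$ are bounded by absolute constants. ∎

## 5. Consequences

*Proof of Theorem 1.* The upper bound follows from Theorem 2 and Lemma 1. For the lower bound we may assume that $v$ is large in terms of $\varepsilon$, since otherwise $M\ge1$ suffices. For any fixed $\delta>0$ and large $v$, Theorem 3 shows that overlap at least $\delta$ forces $M\ge v(c\delta)^{\sqrt{\log v}}$. Taking $\delta=1-\varepsilon$ settles the case of elementary components.

Now suppose that a mixture of $M$ arbitrary DPPs has overlap at least $4\delta=1-\varepsilon$ with $\mathcal P_L^k$. Perturb the components into L-ensembles, losing at most $\delta$. Discard those that give size $k$ probability less than $\delta$, losing at most another $\delta$. By (1), each remaining component has size variance at most $C/\delta^2$.

That variance equals $\mathbb E|S\setminus S'|$ for two independent eigenvector sets drawn by the component's sampler. Conditioning both sets to have size $k$ shows that the associated k-DPP has $\hat v\le C/\delta^4$. By Theorem 2, the part of each component on $k$-sets can be replaced by $C_\varepsilon$ elementary DPPs, at a total cost of at most $\delta$. The resulting combination of at most $C_\varepsilon M$ elementary DPPs still has overlap at least $\delta$, so Theorem 3 applies. ∎

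Theorem 1 identifies the kernels for which conditioning produces something far from every DPP.

**Corollary 1.** *Along a sequence of k-DPPs, the total variation distance to the nearest DPP tends to one if and only if $v\to\infty$.*

*Proof.* If $v\to\infty$, apply Theorem 1 for each $\varepsilon<1$. If $v$ is bounded along a subsequence, a mixture of a bounded number $M$ of DPPs has overlap at least $1/2$. One of its components then has overlap at least $1/(2M)$. ∎

It also constrains the mixtures of expert k-DPPs that Kulesza & Taskar (2011) use for learning. The experts must together supply the size variance of the target.

**Corollary 2.** *Suppose the mixture $\sum_{d=1}^D\alpha_d\mathcal P_{L_d}^k$ is within total variation distance $\varepsilon<1$ of $\mathcal P_L^k$, and let $v=v(L,k)$. Then*

$$\sum_{d=1}^D\big(1+v(L_d,k)\big)\ge(1+v)\exp\big(-C_\varepsilon\sqrt{\log(2+v)}\big).$$

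*Proof.* This is trivial if some $v(L_d,k)\ge v$. Otherwise, replace each expert by the mixture of Theorem 1 at accuracy $(1-\varepsilon)/2$. Then apply the lower bound to $\mathcal P_L^k$ at accuracy $(1+\varepsilon)/2$. ∎

With $D=1$, two k-DPPs whose overlap is bounded away from zero have the same value of $1+v$, up to a factor $\exp(O(\sqrt{\log(2+v)}))$. No identifiability assumption on the kernels is needed.

## 6. Conclusion

We showed that a k-DPP is worth $v^{1+o(1)}$ ordinary DPPs, where $v$ is the variance of the size that was conditioned away. The bounds match for each individual kernel, and they hold at every fixed accuracy.

We have not determined the term of order $\sqrt{\log v}$. The Gaussian construction suggests that it equals $\Phi^{-1}(1-\varepsilon)\sqrt{2\log v}$, where $\Phi$ is the standard normal distribution function, but this is only a conjecture. The constant 3 in Lemma 4 is specific to real kernels, and we make no claim about complex Hermitian or nonsymmetric components.

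## References

Anari, N., Jain, V., Koehler, F., Pham, H. T., and Vuong, T.-D. Entropic independence: optimal mixing of down-up random walks. In *Proc. STOC*, 2022.

Anzai, S. and Hino, H. Determinantal point process approximation under positive and negative dependence. arXiv:2607.18849, 2026.

Barthelmé, S., Amblard, P.-O., and Tremblay, N. Asymptotic equivalence of fixed-size and varying-size determinantal point processes. *Bernoulli*, 25, 2019.

Cartwright, D. I. and Field, M. J. A refinement of the arithmetic mean–geometric mean inequality. *Proc. Amer. Math. Soc.*, 71, 1978.

Chakerian, G. D. and Filliman, P. The measures of the projections of a cube. *Studia Sci. Math. Hungar.*, 21, 1986.

Chen, Y. and Eldan, R. Localization schemes: a framework for proving mixing bounds for Markov chains. In *Proc. FOCS*, 2022.

Darroch, J. N. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 35, 1964.

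Freedman, D. A. On tail probabilities for martingales. *Ann. Probab.*, 3, 1975.

Goodman, N. R. The distribution of the determinant of a complex Wishart distributed matrix. *Ann. Math. Statist.*, 34, 1963.

Hino, H. and Yano, K. From DPPs to k-DPPs: identifiability analysis via spectral decomposition. arXiv:2605.25526, 2026.

Hough, J. B., Krishnapur, M., Peres, Y., and Virág, B. Determinantal processes and independence. *Probability Surveys*, 3, 2006.

Kulesza, A. and Taskar, B. k-DPPs: fixed-size determinantal point processes. In *Proc. ICML*, 2011.

Sidelnikov, V. M. New bounds for densest packing of spheres in n-dimensional Euclidean space. *Mat. Sbornik*, 95, 1974.

von Bahr, B. and Esseen, C.-G. Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2. *Ann. Math. Statist.*, 36, 1965.

Wyner, A. D. The common information of two dependent random variables. *IEEE Trans. Inform. Theory*, 21, 1975.
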